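# SECOND ORDER ANALYSIS FOR BANG-BANG CONTROL PROBLEMS WITH PARTIAL OBSERVATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casas proved that a stationary control of a semilinear elliptic problem without Tikhonov term is locally optimal if the second derivative of the cost dominates, on an extended critical cone, the squared $L^2(\Omega)$ norm of the linearized state. We study whether $L^2(\Omega)$ can be replaced by $L^2(\omega)$ when the state is observed only on an open set $\omega$. In dimension three it cannot. For every nonempty, nondense open subset $\omega$ of a ball, we construct a tracking problem with a bang-bang stationary control that satisfies the modified condition in all directions and is not a local minimum. Up to any prescribed order, the cost has the same derivatives at this control as a convex problem that the control solves. We also give a counterexample for a semilinear heat equation on the disc with terminal observation. For the Dirichlet Laplacian on smooth planar domains the answer is positive, provided that the adjoint state and its gradient have no common zero on the interface between the observed and unobserved regions. Quadratic growth in $L^2(\omega)$ is then equivalent to a second order condition. The hypothesis on the interface cannot be omitted.

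**Key words.** optimal control, semilinear equation, second order conditions, bang-bang controls, partial observation, nodal sets

**AMS subject classifications.** 49K20, 49K30, 35J61

## 1. Introduction

This paper concerns the norm in the sufficient second order condition of Casas [3]. Let $\bar u$ be a stationary control of a box-constrained semilinear elliptic problem whose cost $J$ depends only on the state, and let $z_v$ be the linearized state in the direction $v$. By [3, Theorem 2.4], $\bar u$ is a strict local minimum if
$$J''(\bar u)v^2\ge\delta\|z_v\|_{L^2(\Omega)}^2\quad\forall v\in C^\tau_{\bar u},\tag{1.1}$$
where $\delta,\tau>0$ and $C^\tau_{\bar u}$ is an extended critical cone. This result has been carried over to parabolic equations [6], to a smaller cone [5], and to a condition combining $J'$ and $J''$ [4]. Criteria for verifying (1.1) are given in [10]. All these conditions measure the linearized state on the whole domain.

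Often the cost involves the state only on a subset $\omega$, or only at the final time. Casas and Mateos [5, section 4] discuss terminal observation as a limitation of the theory, and conclude that their condition calls for observation wherever the nonlinearity acts. In our setting, (1.1) is in fact impossible as soon as $\bar\omega$ misses one boundary point (Proposition 2.1). The natural remedy is to use $\|z_v\|_{L^2(\omega)}$ in (1.1). This is the coercivity that a linear-quadratic tracking problem has. We show that the validity of this remedy depends on the dimension.

In dimension three it fails, even if the inequality is required for every $v$. When $\Omega$ is a ball, leaving any open set unobserved is enough for a counterexample, and derivatives up to any fixed order do not detect the failure (Theorem 3.1). Unlike in Dunn's example [9], [3, Example 2.1], no enlargement of the cone helps. The adjoint state $\varphi$ of our example vanishes to high order along a segment. Control variations near the segment are almost free to first order. If they oscillate along it, they are also almost invisible from $\omega$, and a higher order term decides the sign. Competition between a weakly coercive quadratic term and a cubic term is familiar from local controllability; see [1]. The same construction applies to terminal observation in two space dimensions (Theorem 5.1).

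In dimension two the remedy works if $\varphi$ has no singular zero, that is, no common zero with $\nabla\varphi$, on the interface between $\omega$ and its complement. The cost then grows quadratically in the observed norm if and only if its second order Taylor polynomial does (Theorem 4.1). Nothing is assumed about the zeros of $\varphi$ on either side of the interface.

A different approach [7], [8] obtains growth in the $L^1$ norm of the control from the assumption $|\{|\varphi|\le\varepsilon\}|\le C\varepsilon$; see [14] for other powers of $\varepsilon$. It needs no distributed observation, but it excludes singular controls. In the plane, the linear bound also fails whenever a switching curve reaches the boundary outside $\bar\omega$. Theorem 4.1 allows this, as well as singular controls in $\omega$ and zeros of arbitrarily high order outside $\bar\omega$.

## 2. The control problem

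Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded domain with $C^\infty$ boundary $\Gamma$, and let $\omega\subset\Omega$ be open and nonempty. For real numbers $\alpha<\beta$ we consider
$$(\mathrm P)\qquad\min J(u)=\int_\omega L(x,y_u(x))\,dx,\qquad\alpha\le u\le\beta\ \text{ a.e. in }\Omega,$$
where $y_u$ solves
$$-\Delta y+f(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.\tag{2.1}$$
The Carathéodory functions $f$ and $L$ are twice continuously differentiable in $y$ and satisfy the following.

(A1) $f_y\ge0$, $f(\cdot,0)\in L^2(\Omega)$, $f_y(\cdot,0)\in L^\infty(\Omega)$, $L(\cdot,0)\in L^1(\omega)$, and $L_y(\cdot,0)\in L^{\bar p}(\omega)$ for some $\bar p>n$.

(A2) On bounded intervals of $y$, the functions $f_{yy}$ and $L_{yy}$ are bounded and uniformly continuous in $y$, uniformly in $x$.

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\|\cdot\|_\omega$ for that of $L^2(\omega)$. Fix a feasible control $\bar u$ with state $\bar y$, and let $\mathcal V=\{v:\alpha\le\bar u+v\le\beta\}$. Put $a=f_y(\cdot,\bar y)$ and $\mathcal A=-\Delta+a$, with Dirichlet conditions. The operator $\mathcal A^{-1}$ is compact from $L^2(\Omega)$ to $C(\bar\Omega)$ and, by transposition, from $L^1(\Omega)$ to $L^2(\Omega)$.

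The linearized state is $z_v=\mathcal A^{-1}v$. The adjoint state is $\varphi=\mathcal A^{-1}(\chi_\omega L_y(\cdot,\bar y))$, and it belongs to $C^1(\bar\Omega)$. As in [3],
$$J'(\bar u)v=\int_\Omega\varphi v,\qquad J''(\bar u)v^2=\int_\Omega Fz_v^2,\qquad F=\chi_\omega L_{yy}(\cdot,\bar y)-\varphi f_{yy}(\cdot,\bar y).\tag{2.2}$$
We assume that $\bar u$ is *stationary*: $\bar u=\alpha$ where $\varphi>0$ and $\bar u=\beta$ where $\varphi<0$. Then $\varphi v=|\varphi||v|$ for $v\in\mathcal V$. The cone $C^\tau_{\bar u}$ consists of the $v\in L^2(\Omega)$ with $v\ge0$ where $\bar u=\alpha$, $v\le0$ where $\bar u=\beta$, and $v=0$ where $|\varphi|>\tau$.

For $v\in\mathcal V$ let $w_v=y_{\bar u+v}-\bar y$. These functions are uniformly bounded, and
$$\mathcal Aw_v=v-\mathcal R,\qquad|\mathcal R|\le Cw_v^2,\tag{2.3}$$
with $\mathcal R=f(\cdot,\bar y+w_v)-f(\cdot,\bar y)-aw_v$. We also have $(-\Delta+\tilde a)(w_v-z_v)=(a-\tilde a)z_v$, where $\tilde a=\int_0^1f_y(\cdot,\bar y+sw_v)\,ds\ge0$. The two equations give
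$$\|w_v-z_v\|_\infty\le C\|w_v\|_\infty\min\{\|w_v\|_2,\|z_v\|_2\}.\tag{2.4}$$
In particular, $\|w_v\|_\infty$ and $\|z_v\|_\infty$ are comparable. Testing (2.3) with $\varphi$ and using (A2), we obtain, as $\|w_v\|_\infty\to0$,
$$J(\bar u+v)-J(\bar u)=\int_\Omega\varphi v+\frac12\int_\Omega Fw_v^2+o(1)\int_\Omega(\chi_\omega+|\varphi|)w_v^2.\tag{2.5}$$

Let $Q(v)=J'(\bar u)v+\frac12J''(\bar u)v^2$. We compare three properties, each required for some positive constants $\delta$, $\tau$, $\varepsilon$:
$$J''(\bar u)v^2\ge\delta\|z_v\|_\omega^2\quad\forall v\in C^\tau_{\bar u},\tag{2.6}$$
$$Q(v)\ge\delta\|z_v\|_\omega^2\quad\forall v\in\mathcal V\text{ with }\|z_v\|_\infty\le\varepsilon,\tag{2.7}$$
$$J(\bar u+v)-J(\bar u)\ge\delta\|w_v\|_\omega^2\quad\forall v\in\mathcal V\text{ with }\|w_v\|_\infty\le\varepsilon.\tag{2.8}$$
Condition (2.7) is modeled on [4, Assumption 3.4]. Property (2.8) implies local optimality in $L^2(\Omega)$. For $\omega=\Omega$, the equivalence of (2.7) and (2.8) follows at once from (2.4) and (2.5).

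**PROPOSITION 2.1.** *If $\Gamma\not\subset\bar\omega$, then* (1.1) *fails for all $\delta,\tau>0$. For every $\omega$,* (2.6) *implies* (2.7).

*Proof.* Let $x_0\in\Gamma\setminus\bar\omega$, and let $d=(-\Delta)^{-1}1$, which is comparable to the distance to $\Gamma$. For large $k$ there is $v_k\in C^\tau_{\bar u}$ of constant sign, supported in $B_{1/k}(x_0)$, with $\int d|v_k|=1$. The Green function of $\mathcal A$ is at most $Cd(\xi)|x-\xi|^{1-n}$. Hence $z_{v_k}$ stays bounded outside any neighborhood of $x_0$.

For a large constant $\Lambda$, the function $\psi=d\,\log\log(\Lambda/|x-x_0|)$ belongs to $H^2(\Omega)\cap H^1_0(\Omega)$, and
$$\|\mathcal A\psi\|_2\|z_{v_k}\|_2\ge\Big|\int_\Omega\psi v_k\Big|\to\infty.$$
Thus $z_{v_k}^2/\|z_{v_k}\|_2^2$ concentrates at $x_0$. Since $|F|\le C|\varphi|$ near $x_0$ and $\varphi(x_0)=0$, we get $J''(\bar u)v_k^2/\|z_{v_k}\|_2^2\to0$.

Now assume (2.6) and put $\tilde F=F-\delta\chi_\omega$. It suffices to show that $\int\varphi v+\frac12\int\tilde Fz_v^2\ge0$ for $v\in\mathcal V$ with $z_v$ small. This is clear unless $\int\varphi v\le\|\tilde F\|_\infty\|z_v\|_2^2$. In that case let $v'=v\chi_{\{|\varphi|>\tau\}}$. Then $v-v'\in C^\tau_{\bar u}$ and $\|z_{v'}\|_2\le C\tau^{-1}\int\varphi v$. Therefore
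$$\int_\Omega\tilde Fz_v^2\ge\int_\Omega\tilde F(2z_v-z_{v'})z_{v'}\ge-C\big(\|z_v\|_2+\|z_v\|_2^2\big)\int_\Omega\varphi v,$$
which gives the claim. ∎

The splitting in the last step comes from [3]. The rest of the paper depends on the set of unobserved singular zeros,
$$S=\{x\in\overline{\Omega\setminus\omega}:\ \varphi(x)=0,\ \nabla\varphi(x)=0\}.$$
The hypothesis on the interface is
$$S\cap\bar\omega=\emptyset.\tag{2.9}$$

## 3. A counterexample in dimension three

For an odd integer $q\ge3$, consider
$$(\mathrm P_q)\qquad\min_{|u|\le1}\ \frac12\int_\omega(y_u-y_d)^2,\qquad-\Delta y+b(x)y^q+e(x)=u\ \text{ in }\Omega,\quad y=0\ \text{ on }\Gamma.$$

**THEOREM 3.1.** *Let $\Omega\subset\mathbb R^3$ be a ball, let $\omega$ be a nonempty open subset that is not dense in $\Omega$, and let $q\ge3$ be odd. There exist $y_d\in C_c^\infty(\omega)$, $b\in C^\infty(\bar\Omega)$ with $\frac12\le b\le\frac32$, $e\in L^\infty(\Omega)$, and a stationary control $\bar u$ of $(\mathrm P_q)$ with the following properties.*

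1. *The adjoint state is nonzero almost everywhere, so $\bar u$ is bang-bang.*
2. *$J''(\bar u)v^2=\|z_v\|_\omega^2$ for every $v\in L^2(\Omega)$, and $J(\bar u+v)=J(\bar u)+Q(v)+O(\|v\|_2^q)$ as $\|v\|_2\to0$.*
3. *There are feasible controls $u_k\to\bar u$ in $L^2(\Omega)$ with $J(u_k)<J(\bar u)$.*

*If $\omega\Subset\Omega$ is a solid torus of revolution around a diameter, at positive distance from it, then* (2.9) *can be satisfied as well.*

Observe that $J(\bar u)+Q$ is the cost of the linear-quadratic problem obtained by setting $b=0$, and $\bar u$ is the unique global solution of that problem. The derivatives at $\bar u$ of order less than $q$ do not distinguish the two problems.

The proof uses two lemmas. We take as $x_3$-axis a diameter that meets $\Omega\setminus\bar\omega$, and write $\zeta=x_1+ix_2=\rho e^{i\theta}$.

**LEMMA 3.2.** *There are $g\in C_c^\infty(\omega)$ and an integer $m\ge2q-1$ such that $\varphi=(-\Delta)^{-1}g$ is nonzero almost everywhere, has mean zero in $\theta$, and satisfies $|\varphi|\le\frac12$. After a translation along the axis and a rotation around it, we have $0\in\Omega\setminus\bar\omega$ and*
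$$|\varphi|\le C\rho^m\ \text{ in }\Omega,\qquad\varphi=c\,\rho^m\cos m\theta+O(\rho^m|x|),\quad c>0.\tag{3.1}$$
*In the case of the torus, $g$ can be chosen so that* (2.9) *holds.*

*Proof.* Choose a ball $B=B_s(x^*)\Subset\omega$ whose closure misses the axis. Let $g_0=\exp(-1/(s^2-|x-x^*|^2))$ in $B$ and $g_0=0$ elsewhere. Put
$$\Pi=\partial_\theta\prod_{k=1}^{2q-2}(\partial_\theta^2+k^2),$$
and let $g$ be a small positive multiple of $\Pi g_0$. The operator $\Pi$ commutes with $(-\Delta)^{-1}$, so $\varphi$ has mean zero in $\theta$. Moreover, $\Pi$ annihilates all polynomials of degree at most $2q-2$ and does not lower the order of vanishing at points of the axis. Hence $\varphi$ vanishes there to order at least $2q-1$.

Outside $B$, $\varphi$ is a nonzero multiple of $\Pi G(\cdot,x^*)$, where $G$ is the Green function. The function $\Pi G(\cdot,x^*)$ is harmonic in $\Omega\setminus\{x^*\}$. If it vanished identically, $G(\cdot,x^*)$ would be a trigonometric polynomial on the horizontal circle through $x^*$ centered on the axis. This is impossible because $G(\cdot,x^*)$ is unbounded there. Thus $\varphi\not\equiv0$ in $\Omega\setminus\bar B$. Consequently $g\not\equiv0$, and $\varphi\not\equiv0$ in $B$. Since $\varphi$ is analytic in both of these connected sets, it is nonzero almost everywhere.

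For the torus, take instead $g=g_1(\rho,x_3)\sin((2q-1)\theta)$, where $g_1\in C_c^\infty(\omega)$ is small, nonnegative and not identically zero. Then $\varphi=\varphi_1(\rho,x_3)\sin((2q-1)\theta)$, which again vanishes on the axis to order at least $2q-1$. The maximum principle in the wedge $0<\theta<\pi/(2q-1)$ gives $\varphi_1>0$ in $\Omega$ off the axis. So all singular zeros in $\Omega$ lie on the axis, and (2.9) holds.

In both cases, let $m$ be the least order of vanishing along the axis. By analyticity it is attained outside a discrete subset of the axis, and hence at a point of $\Omega\setminus\bar\omega$. We take this point as origin. Taylor's formula in $\zeta$ gives
$$\varphi=p(\zeta;x_3)+O(\rho^{m+1}),$$
where $p$ is homogeneous of degree $m$ in $(x_1,x_2)$, with smooth coefficients. The polynomial $p(\cdot;0)$ is the leading Taylor term of $\varphi$ at the origin, so it is nonzero and harmonic. A rotation yields (3.1). ∎

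Let $E(x)=1/(4\pi|x|)$.

**LEMMA 3.3.** *For every even $K\ge2$ there is $h\in C_c^\infty(-1,1)$, with $|h|\le1$ and vanishing moments of order less than $K$, such that $Z(x)=\int h(s)E(x-se_3)\,ds$ satisfies*
$$|Z|\le C/\rho,\qquad|Z(x)|\le C|x|^{-K-1}\ \text{ for }|x|\ge2,\qquad\int_{\mathbb R}Z^q\,dx_3>0\ \text{ for every }\rho>0.$$

*Proof.* Take a real, even, nonzero $h_0\in C_c^\infty(-\frac12,\frac12)$, and let $h$ be a small positive multiple of $(-1)^{K/2}(h_0*h_0)^{(K)}$. The first bound is immediate. The moment condition and the second bound follow by integration by parts.

The Fourier transform $\hat h(k)$ is a positive multiple of $k^K\hat h_0(k)^2$, so it is positive almost everywhere. The Fourier transform of $Z$ in $x_3$ is
$$\hat Z(k)=\frac1{2\pi}\hat h(k)\,\mathrm K_0(\rho|k|),$$
where $\mathrm K_0>0$ is the modified Bessel function. It is bounded, integrable and positive almost everywhere. Finally, $\int Z^q\,dx_3$ is a positive multiple of the $q$-fold convolution of $\hat Z$ evaluated at $0$. ∎

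*Proof of Theorem* 3.1. With $g$ and $\varphi$ from Lemma 3.2, set
$$y_d=-g,\qquad b=1+\varphi,\qquad e=\bar u=-\operatorname{sign}\varphi.$$
Then $\bar y=0$, the adjoint state is $\varphi$, the control $\bar u$ is stationary, and $F=\chi_\omega$. The state $y$ of $\bar u+v$ solves $-\Delta y+by^q=v$. Testing with $\varphi$ gives
$$J(\bar u+v)-J(\bar u)=\int_\Omega\varphi v+\frac12\|y\|_\omega^2-\int_\Omega b\varphi y^q.\tag{3.2}$$
Since $\|y\|_\infty\le C\|v\|_2$ and $\|y-z_v\|_\infty\le C\|y^q\|_2$, statements 1 and 2 follow. We prove statement 3 by estimating the three terms of (3.2).

*Step 1: the variation and its first order cost.* Take $h$ from Lemma 3.3 with $K=(q-1)(2m+3)$. For small $\ell>0$ put
$$r=\ell^{2m+3},\qquad M=\frac\pi3r^2\ell,\qquad W_\pm=\{\zeta:\rho<1,\ \pm\cos m\theta>\tfrac12\},$$
and define
$$v(x)=h^+(x_3/\ell)\,\chi_{rW_+}(\zeta)-h^-(x_3/\ell)\,\chi_{rW_-}(\zeta),\tag{3.3}$$
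where $h^\pm=\max\{\pm h,0\}$. By (3.1), $v$ has the sign of $\varphi$ wherever it is nonzero. Hence $v\in\mathcal V$. Moreover, $\|v\|_2\to0$ as $\ell\to0$, $\|v\|_1\le2M$, and
$$0\le\int_\Omega\varphi v\le CMr^m\le C\ell\,r^{2q+1}.\tag{3.4}$$

*Step 2: the observation.* In the unit disc, $\chi_{W_\pm}$ has period $2\pi/m$ in $\theta$ and mean $1/3$. So every polynomial $p(x_1,x_2)$ of degree less than $m$ has the same integral over $W_+$ and $W_-$. It follows that $\int v\,p\,x_3^j=0$ for all $j<K$.

Let $V=E*v$. For $x$ outside a fixed neighborhood of the origin, expand $E(x-\xi)$ to order $m-1$ in $(\xi_1,\xi_2)$, and expand the coefficients to order $K-1$ in $\xi_3$. This gives
$$|V|\le CM(r^m+\ell^K)\le CMr^{q-1}\quad\text{on }\omega\cup\Gamma.$$
By the maximum principle, $\|z_v-V\|_\infty\le CMr^{q-1}$.

Since $by^{q-1}\ge0$, we have $|y|\le E*|v|$. Hence $\|y\|_2\le CM$. Bounding $|x-\xi|$ below by the horizontal distance, we also get
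$$|y|\le E*|v|\le C\min\{r\ell,\ M/\rho\}.\tag{3.5}$$
Thus $\|y-z_v\|_\infty\le C\|y\|_\infty^{q-1}\|y\|_2\le CMr^{q-1}$. Altogether,
$$\|y-V\|_\infty\le CMr^{q-1},\qquad\|y\|_\omega^2\le CM^2r^{2q-2}\le Cr^{2q+2}.\tag{3.6}$$

*Step 3: the nonlinear term.* Moving the mass of $v$ horizontally onto the axis produces the line density $(M/\ell)h(x_3/\ell)$. Its potential is $Z_\ell(x)=(M/\ell)Z(x/\ell)$, and
$$|Z_\ell|\le CM/\rho,\qquad|V-Z_\ell|\le CMr/\rho^2.$$
The second bound follows from the mean value theorem if $\rho\ge2r$, and from the first bound and (3.5) otherwise. By (3.6), it also holds for $|y-Z_\ell|$. Since $m\ge q+1$,
$$|b\varphi|\,|y^q-Z_\ell^q|\le CM^qr\rho^{m-q-1}\le C\ell^qr^{2q+1}.\tag{3.7}$$

The function $Z_\ell$ does not depend on $\theta$, so $\int_\Omega\varphi Z_\ell^q=0$. Therefore
$$\int_\Omega b\varphi Z_\ell^q=\int_\Omega\varphi^2Z_\ell^q=\Big(\frac\pi3\Big)^qr^{2q+1}\int_{\Omega/\ell}\big(\ell^{-m}\varphi(\ell x)\big)^2Z(x)^q\,dx.$$
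The last integrand is dominated by $C\rho^{2m}|Z|^q\in L^1(\mathbb R^3)$. By (3.1), the integral converges to $c^2\int_{\mathbb R^3}\rho^{2m}\cos^2(m\theta)Z^q$, which is positive by Lemma 3.3.

Inserting this, (3.4), (3.6) and (3.7) in (3.2), we find $c_1>0$ such that
$$J(\bar u+v)-J(\bar u)=-(c_1+o(1))\,r^{2q+1}\quad\text{as }\ell\to0.\qquad∎$$

## 4. The problem in dimension two

We return to the general problem (P).

**THEOREM 4.1.** *Let $n=2$, assume* (A1) *and* (A2), *and let $\bar u$ be a stationary control satisfying* (2.9). *Then* (2.7) *and* (2.8) *are equivalent. More precisely, if one of them holds with a constant $\delta$, the other holds with any $\delta'\in(0,\delta)$ and a suitable $\varepsilon$. In particular,* (2.6) *implies* (2.8).

We assume the hypotheses of the theorem until the end of its proof. We use the following result of Hartman and Wintner [11]. Let $\phi\in W^{2,p}_{\rm loc}$, $p>2$, satisfy $|\Delta\phi|\le C|\phi|$ in a planar domain containing $0$, and let $\phi\not\equiv0$. Then there is a nonzero homogeneous harmonic polynomial $H$, of some degree $m$, such that
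$$\phi=H+o(r^m),\qquad\nabla\phi=\nabla H+o(r^{m-1}),\qquad r=|x|\to0.\tag{4.1}$$
In particular, $\phi$ cannot vanish on a nonempty open set.

Around each $p\in S$ we use a chart $B_R$ centered at $p$, whose closure misses $\bar\omega$. If $p\in\Omega$, the chart is a translation. If $p\in\Gamma$, we map a neighborhood of $p$ in $\bar\Omega$ conformally onto a half-disc. This map is smooth up to $\Gamma$, with nonzero derivative, by the Kellogg–Warschawski theorem [13, Chapter 3]. We then extend solutions and right-hand sides by odd reflection. The Laplacian and Lebesgue measure change by factors bounded above and below, so the estimates below apply in both cases.

The adjoint state does not vanish identically in a chart. Otherwise it would vanish on a component of $\Omega\setminus\bar\omega$. Since $\Omega$ is connected, this component has a boundary point in $\Omega$, and that point would belong to $S\cap\bar\omega$.

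Thus (4.1) holds for $\varphi$ at each $p\in S$, with some $m=m_p\ge2$. The compact set $S$ is therefore discrete, hence finite, and we take the closed charts to be disjoint. As $r\to0$, the functions $\theta\mapsto r^{-m}\varphi(re^{i\theta})$ converge in $C^1$ to a function with $2m$ simple zeros. So, for $R$ small,
$$|\{\theta:|\varphi(re^{i\theta})|<\lambda r^m\}|\le C\lambda\qquad\forall\lambda>0,\ 0<r\le R.\tag{4.2}$$
Define
$$N_p=\lfloor m_p/2\rfloor,\qquad\sigma(x)=\prod_{p\in S}|x-p|^{N_p}.$$
Then $\chi_\omega+|\varphi|+|F|\le C\sigma^2$. We omit the index $p$ inside a chart.

Four lemmas prepare the proof. The first is classical in nature; compare [2] for part (b). We write $[w]_r$ for the $L^2(0,2\pi)$ norm of $\theta\mapsto w(re^{i\theta})$.

**LEMMA 4.2.** (a) *If $w\in H^2(\mathbb R^2)$ has compact support and $N\ge1$ is an integer, then $r^N[w]_r\le C_N\int|x|^N|\Delta w|$ for all $r>0$.*

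(b) *Let $\psi\in H^2(B_R)$ satisfy $\psi=O(r^j)$ and $\|\Delta\psi\|_{L^2(B_r)}=O(r^{j+1})$ for an integer $j\ge0$. Then $\psi=H_j+O(r^{j+1})$, where $H_j$ is a homogeneous harmonic polynomial of degree $j$, possibly zero.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and consider the Weierstrass kernel
$$k_N(\xi)=\log|1-\xi|+\operatorname{Re}\sum_{l=1}^N\xi^l/l.$$
It satisfies $[k_N]_r\le C_Nr^N$. For $r\le1$ this follows from Parseval's identity. For $r\ge1$ we first write $\log|1-\xi|=\log|\xi|+\log|1-1/\xi|$.

For (a), $k_N(\xi/x)-\log|x-\xi|$ is a harmonic polynomial in $\xi$. Hence $2\pi w(x)=\int k_N(\xi/x)\Delta w(\xi)\,d\xi$, and Minkowski's inequality applies.

For (b), put $2\pi\psi_1(x)=\int_{B_R}k_{j+1}(x/\xi)\Delta\psi(\xi)\,d\xi$. By the Cauchy–Schwarz inequality, the annulus $s/2<|\xi|<s$ contributes at most $Cs|x|^{j+1}$. The sum over dyadic annuli converges uniformly, so $\psi_1=O(r^{j+1})$ and $\Delta\psi_1=\Delta\psi$. It remains to expand the harmonic function $\psi-\psi_1$, which is $O(r^j)$. ∎

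We call $(v,w)$ a *pair* if $v\in\mathcal V$ and $w$ is either $z_v$ or $w_v$. In both cases $\mathcal Aw=v-\mathcal R$ with $|\mathcal R|\le Cw^2$. We consider sequences of pairs and numbers $t_k>0$ with
$$t_k\to0,\qquad\|w_k\|_\infty\to0,\qquad\int_\Omega\varphi v_k+\|\sigma w_k\|_2^2\le Ct_k^2.\tag{4.3}$$

**LEMMA 4.3.** *Assume* (4.3). *Near each point of $\overline{\Omega\setminus\omega}\setminus S$, the sequences $v_k/t_k$ and $\nabla w_k/t_k$ are bounded in $L^1$. In each chart,*
$$\int_{B_s}r^N|v_k|\le C\sqrt s\,t_k\qquad(0<s\le R),\tag{4.4}$$
*with $C$ independent of $s$ and $k$. Finally, $\sigma w_k/t_k$ is relatively compact in $L^2(\Omega\setminus\omega)$.*

*Proof.* A point of $\overline{\Omega\setminus\omega}\setminus S$ has a neighborhood $O$ in $\bar\Omega$ on which $\sigma$ is bounded below and $|O\cap\{|\varphi|<t\}|\le Ct$ for all $t>0$. Hence
$$\int_O|v_k|\le t_k^{-1}\int_\Omega\varphi v_k+Ct_k\le Ct_k.$$
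For a cutoff function $\chi$ supported in $O$, we have
$$\Delta(\chi w_k)=\chi\Delta w_k+2\operatorname{div}(w_k\nabla\chi)-w_k\Delta\chi.$$
Each term is $O(t_k)$ in $L^1(\Omega)$ or in $H^{-1}(\Omega)$. The inverse Laplacian maps both spaces boundedly into $W^{1,1}(\Omega)$ and compactly into $L^2(\Omega)$. This proves the first assertion and the compactness away from $S$.

In a chart, split $B_s$ according to whether $|\varphi|\ge\lambda r^N$. By (4.2) and $2N-m+1\ge0$,
$$\int_{B_s}r^N|v_k|\le\frac{Ct_k^2}\lambda+C\lambda\int_0^sr^{2N-m+1}\,dr\le C\Big(\frac{t_k^2}\lambda+\lambda s\Big).$$
The choice $\lambda=t_k/\sqrt s$ gives (4.4).

Now apply Lemma 4.2(a) to $\chi w_k$, where $\chi\in C_c^\infty(B_R)$ equals $1$ on $B_{R/2}$. We have $|\Delta w_k|\le C(|v_k|+|w_k|)$, and the first assertion controls the terms containing $\nabla\chi$. Thus $r^N[w_k]_r\le Ct_k$ for $r\le R/2$. It follows that $\|r^Nw_k\|_{L^2(B_s)}\le Cs\,t_k$ for $s\le R/2$, which completes the proof of compactness. ∎

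The next inequality bounds the unobserved part of the state by the observation and the first derivative of the cost.

**LEMMA 4.4.** *For every $\eta>0$ there are $\varepsilon>0$ and $C_\eta$ such that every pair with $\|w\|_\infty\le\varepsilon$ satisfies*
$$\|\sigma w\|_2^2\le\eta\int_\Omega\varphi v+C_\eta\|w\|_\omega^2.$$

*Proof.* Otherwise there is a sequence satisfying (4.3) with $t_k=\|\sigma w_k\|_2$ and $\|w_k\|_\omega=o(t_k)$. By Lemma 4.3, a subsequence of $\sigma w_k/t_k$ converges in $L^2(\Omega)$ to a function $\sigma w$, with $\|\sigma w\|_2=1$ and $w=0$ in $\omega$.

On compact subsets of $\{\varphi\ne0\}$, both $v_k/t_k$ and $\mathcal R_k/t_k$ tend to zero in $L^1$. Hence $\mathcal Aw=0$ in $\{\varphi\ne0\}$.

Every component of this open set meets $\omega$. Indeed, on a component disjoint from $\omega$, the function $|\varphi|$ would be subharmonic with zero boundary values. Unique continuation now gives $w=0$ in $\{\varphi\ne0\}$.

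Finally, $\nabla\varphi=0$ almost everywhere on $\{\varphi=0\}$. Since $S$ is finite, $\{\varphi=0\}\setminus\omega$ is a null set. Thus $w=0$, a contradiction. ∎

One difficulty remains. The remainder $\mathcal R$ in (2.3) carries no weight, so (4.3) and (2.4) do not show that $w_{v_k}-z_{v_k}$ is $o(t_k)$. We overcome this by changing the controls.

**LEMMA 4.5.** *Assume* (4.3) *and let $\eta>0$. There are $v_k'\in\mathcal V$ with $\|z_{v_k'}\|_2=O(t_k)$ such that, for infinitely many $k$,*
$$\|\sigma(z_{v_k'}-w_k)\|_2\le\eta t_k,\qquad\int_\Omega\varphi v_k'\le\int_\Omega\varphi v_k+\eta t_k^2.$$

*Proof.* Let $\operatorname{Lim}$ denote the limit along a fixed free ultrafilter on $\mathbb N$. Call a sequence $v'=(v_k')\subset\mathcal V$ *regular* if $\|z_{v_k'}\|_2=O(t_k)$, $\int\varphi v_k'=O(t_k^2)$, and the sequence
$$d_k=\sigma(z_{v_k'}-w_k)/t_k$$
is relatively compact in $L^2(\Omega)$. The set
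$$\mathcal K=\Big\{(\operatorname{Lim}d_k,\gamma):\ v'\text{ regular},\ \gamma\ge\operatorname{Lim}t_k^{-2}\int_\Omega\varphi(v_k'-v_k)\Big\}$$
is convex in $L^2(\Omega)\times\mathbb R$. It suffices to prove that $(0,0)$ lies in its closure.

*Step 1: truncation.* For $s\le R/2$, let $0\le\chi_s\le1$ be a smooth cutoff that, in each chart, is radial, equals $1$ on $B_{s/2}$ and is supported in $B_s$. It vanishes outside the charts. Then $v_k^s=(1-\chi_s)v_k\in\mathcal V$, and
$$\mathcal A\big((1-\chi_s)w_k-z_{v_k^s}\big)=-(1-\chi_s)\mathcal R_k+2\nabla\chi_s\cdot\nabla w_k+w_k\Delta\chi_s.$$
For fixed $s$, the right-hand side is $O(t_k)$ in $L^1(\Omega)$. So $((1-\chi_s)w_k-z_{v_k^s})/t_k$ is relatively compact in $L^2(\Omega)$. By Lemma 4.3, the same holds for $\sigma\chi_sw_k/t_k$. Hence $v^s$ is regular.

*Step 2: separation.* Suppose that $(0,0)\notin\overline{\mathcal K}$. There are $g\in L^2(\Omega)$, $\lambda\in\mathbb R$ and $\nu>0$ such that $\int gd-\lambda\gamma\le-\nu$ for all $(d,\gamma)\in\mathcal K$. Letting $\gamma\to\infty$ shows that $\lambda\ge0$. With $\psi=\mathcal A^{-1}(\sigma g)$, every regular sequence satisfies
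$$\Phi(v'):=\operatorname{Lim}\Big[\frac1{t_k}\int_\Omega\psi(v_k'-v_k+\mathcal R_k)-\frac\lambda{t_k^2}\int_\Omega\varphi(v_k'-v_k)\Big]\le-\nu.\tag{4.5}$$

*Step 3: $|\psi|\le C\sigma$.* We must show that $\psi=O(r^N)$ in every chart. There $|\Delta\psi|\le C(|\psi|+r^N|g|)$. If the claim fails in some chart, repeated use of Lemma 4.2(b) gives
$$\psi=H_j+O(r^{j+1}),\qquad H_j\ne0,\quad j\le N-1.$$
Fix $s=R/2$. For small $s_1>0$, define in this chart
$$\Sigma_k=\{s_1<r<s/2,\ \ \varphi\psi>0,\ \ (2\lambda+1)|\varphi|<t_k|\psi|\},$$
and let
$$v_k'=v_k^s+(\beta-\alpha)(\operatorname{sign}\varphi)\chi_{\Sigma_k}.$$
In a boundary chart, $\Sigma_k$ is symmetric under the reflection, and we keep the half that lies in $\Omega$.

Since $v_k^s=0$ on $\Sigma_k$, we have $v_k'\in\mathcal V$. By (4.2), $|\Sigma_k|=O(t_k)$ and $\int_{\Sigma_k}|\varphi|=O(t_k^2)$. Thus $v'$ is regular, and
$$\Phi(v')\ge\Phi(v^s)+\frac{\beta-\alpha}2\operatorname{Lim}\frac1{t_k}\int_{\Sigma_k}|\psi|.$$

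The leading term of $\varphi$ vanishes on $2m$ rays, and $H_j$ vanishes on only $2j<2m$ rays. So there are an angular interval $I$ and $s_0\in(0,s/2)$ such that, for $r<s_0$:

- $\psi$ has constant sign on $I$, with $|\psi|\ge cr^j$;
- $\varphi$ is strictly monotone on $I$, has a zero in its middle half, and satisfies $|\partial_\theta\varphi|\le Cr^m$.

For large $k$ and every $r\in(s_1,s_0)$, the set $\Sigma_k$ therefore contains an arc in $I$ of angle at least $ct_kr^{j-m}$. Consequently,
$$\operatorname{Lim}\frac1{t_k}\int_{\Sigma_k}|\psi|\ge c\int_{s_1}^{s_0}r^{2j-m+1}\,dr,$$
with $c>0$ independent of $s_1$. Since $2j-m+1\le-1$, the right-hand side tends to infinity as $s_1\to0$. This contradicts (4.5).

*Step 4: conclusion.* By Step 3,
$$\int_\Omega|\psi\mathcal R_k|\le C\|w_k\|_\infty\|\sigma w_k\|_2=o(t_k).$$
By (4.4), $\int|\psi|\chi_s|v_k|\le C\sqrt s\,t_k$. Also $\int\varphi(v_k^s-v_k)\le0$. Hence $\Phi(v^s)\ge-C\sqrt s$, which contradicts (4.5) for small $s$. ∎

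*Proof of Theorem* 4.1. Put
$$\mathcal J_1(v)=Q(v),\quad w^1(v)=z_v,\qquad\mathcal J_2(v)=J(\bar u+v)-J(\bar u),\quad w^2(v)=w_v.$$
For $i=1,2$ and $w=w^i(v)$, formulas (2.2) and (2.5) give, as $\|w\|_\infty\to0$,
$$\mathcal J_i(v)=\int_\Omega\varphi v+\frac12\int_\Omega Fw^2+o(1)\|\sigma w\|_2^2.\tag{4.6}$$
Since $|F|\le C\sigma^2$, Lemma 4.4 yields, for small $\|w\|_\infty$,
$$\frac12\int_\Omega\varphi v+\|\sigma w\|_2^2\le\mathcal J_i(v)+C\|w\|_\omega^2.\tag{4.7}$$

Suppose that the growth inequality holds for $\mathcal J_j$ with the constant $\delta$, but fails for $\mathcal J_i$ with some $\delta'<\delta$ and every $\varepsilon$. Then there are $v_k\in\mathcal V$ and $w_k=w^i(v_k)$ with
$$\|w_k\|_\infty\to0,\qquad\mathcal J_i(v_k)<\delta't_k^2,\qquad t_k=\|w_k\|_\omega.$$
By (4.7), $t_k>0$ and (4.3) holds.

For small $\eta>0$, take $v_k'$ from Lemma 4.5 and put $w_k'=w^j(v_k')$. The functions $z_{v_k'}$ tend to zero in $L^2(\Omega)$ and lie in a compact subset of $C(\bar\Omega)$, so they tend to zero uniformly. By (2.4), $\|w_k'-z_{v_k'}\|_\infty=o(t_k)$. Hence, along a subsequence, $\|\sigma(w_k'-w_k)\|_2\le2\eta t_k$, and (4.6) gives
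$$\delta(1-C\eta)^2t_k^2\le\delta\|w_k'\|_\omega^2\le\mathcal J_j(v_k')\le(\delta'+C\eta+o(1))\,t_k^2.$$
Here $C$ does not depend on $\eta$, so this is impossible for small $\eta$. The last assertion follows from Proposition 2.1. ∎

Combining (2.8) with (4.7), we obtain growth in the unobserved region too.

**COROLLARY 4.6.** *Under the assumptions of Theorem* 4.1, *let* (2.6) *or* (2.7) *hold. Then there are $\kappa,\varepsilon>0$ such that*
$$J(u)\ge J(\bar u)+\kappa\Big(\int_\Omega|\varphi||u-\bar u|+\|\sigma(y_u-\bar y)\|_2^2\Big)$$
*for every feasible $u$ with $\|y_u-\bar y\|_\infty\le\varepsilon$. In particular, $\bar u$ is a strict local minimum.*

The following example shows that (2.9) cannot be omitted.

*Example* 4.7. Let $\Omega$ be the unit disc. Choose disjoint closed discs $\bar B_{2R_k}(x_k)\subset\Omega$ converging to a boundary point, and let
$$\omega=\Omega\setminus\bigcup_k\bar B_{R_k}(x_k).$$
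Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. In polar coordinates around $x_k$, put
$$\varphi_k=\ell_k^2\log(1/\ell_k)\,r^5\cos(5\theta)\,\chi\big((r-R_k)/\ell_k\big).$$
As $\ell_k\to0$, this function tends to zero in $W^{2,p}$ for every finite $p$. For sufficiently small $\ell_k$, the sum $\varphi=\sum_k\varphi_k$ therefore belongs to all these spaces and to $H^1_0(\Omega)$, and $|\varphi|\le1$. Its Laplacian vanishes almost everywhere outside $\omega$.

Consider $(\mathrm P_3)$ with
$$y_d=\Delta\varphi,\qquad b=2+\operatorname{sign}\varphi,\qquad e=\bar u=-\operatorname{sign}\varphi,$$
where $\operatorname{sign}0=0$. Then $\bar u$ is stationary, $J''(\bar u)v^2=\|z_v\|_\omega^2$ for all $v$, and (3.2) holds. We claim that $\bar u$ is not a local minimum if the $\ell_k$ are small enough.

Fix $k$ and omit this index. The constants below may depend on $k$, but not on any $\ell_j$. Let
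$$v=\chi_{\{r<s,\ \cos5\theta>1/2\}}-\chi_{\{R+\ell<r<R+2\ell\}},$$
where $s$ is chosen so that both sets have the same area $M$. Then $v\in\mathcal V$, and both $M$ and $s^2$ are comparable to $\ell$.

Let $Z$ be the potential of the angular mean of $v$. It is radial and vanishes for $r\ge R+2\ell$. It satisfies $0\le-Z'\le M/(2\pi r)$, with equality on the right for $s<r<R$. The difference between $v$ and its angular mean is supported in $\bar B_s$ and annihilates polynomials of degree at most four. By scaling, its logarithmic potential is $O(\ell\min\{1,(s/r)^5\})$.

Moreover, $\|y\|_6\le C\|v\|_1$, so $\|y-z_v\|_\infty\le C\ell^3$. With the maximum principle for the boundary correction, we get
$$|y-Z|\le C\ell\min\{1,(s/r)^5\}+C\ell^3\quad\text{in }\Omega.$$
In $\omega$, the function $Z$ is $O(\ell^2)$ and is supported in an annulus of width $2\ell$. Thus
$$\|y\|_\omega^2\le C\ell^5,\qquad\int_\Omega\varphi v\le C\ell^{11/2}\log(1/\ell).$$
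Also $\|y-Z\|_3=o(\ell)$ and $\|Z\|_3\le C\ell$, while the other discs contribute $O(\ell^9)$ to $\int b\varphi y^3$. Since $Z$ is radial,
$$\int_\Omega b\varphi y^3=\int_\Omega|\varphi_k|Z^3+o\big(\ell^5\log(1/\ell)\big)\ge c\,\ell^5\log(1/\ell).$$
By (3.2), $J(\bar u+v)<J(\bar u)$ if $\ell_k$ is small enough. These variations tend to zero in $L^2(\Omega)$ as $k\to\infty$.

## 5. A parabolic problem with terminal observation

For the heat equation, the time axis can replace the segment of section 3. Let $\Omega$ be the unit disc, with polar coordinates $(\rho,\theta)$, and let $T>0$. Let $\mu$ be the first positive zero of the Bessel function $\mathrm J_5$, and put
$$\varphi=\tfrac12e^{\mu^2(t-T)}\mathrm J_5(\mu\rho)\cos5\theta,\qquad b=1+\varphi,\qquad\bar u=-\operatorname{sign}\cos5\theta,\qquad y_d=-\varphi(\cdot,T).$$
We minimize $J(u)=\frac12\|y_u(T)-y_d\|_2^2$ over $|u|\le1$, where
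$$\partial_ty-\Delta y+by^3+\bar u=u\ \text{ in }\Omega\times(0,T),$$
with zero initial and boundary values.

**THEOREM 5.1.** *The bang-bang control $\bar u$ is stationary, and $J''(\bar u)v^2=\|z_v(T)\|_2^2$ for every bounded $v$. It is not a local minimum in $L^2(\Omega\times(0,T))$.*

*Proof.* The state of $\bar u$ is zero and the adjoint state is $\varphi$. This gives the first two assertions. For the state $y$ of $\bar u+v$ we have, as in (3.2),
$$J(\bar u+v)-J(\bar u)=\iint\varphi v+\frac12\|y(T)\|_2^2-\iint b\varphi y^3.\tag{5.1}$$

*Step 1: the profile.* Let $E$ be the heat kernel, extended by zero to negative times. Let $X$ be the space of $h\in C_c^\infty(\mathbb R)$ whose moments of order less than $15$ vanish, and put
$$Z_h(x,t)=\int h(s)E(x,t-s)\,ds.$$
This function has at most a logarithmic singularity at $\rho=0$, and is $O((\rho^2+|t|)^{-16})$ at infinity. We claim that the cubic form $I(h)=\iint_{\mathbb R^2\times\mathbb R}\rho^{10}Z_h^3$ does not vanish identically on $X$.

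Take $h\in X\setminus\{0\}$. Some moment of $h$ is nonzero, so there is $t_1$ to the right of its support with
$$Z_h(0,t_1)=\int\frac{h(s)}{4\pi(t_1-s)}\,ds\ne0.$$
If $I$ vanished on $X$, polarization would give $\iint\rho^{10}Z_{h_\lambda}^2Z_h=0$ for $h_\lambda(s)=h((s-t_1)/\lambda^2)$. After rescaling, this reads
$$\iint\rho^{10}Z_h(x,t)^2\,Z_h(\lambda x,t_1+\lambda^2t)\,dx\,dt=0.$$
Since $Z_h$ vanishes for $t$ to the left of $\operatorname{supp}h$, the last factor is uniformly bounded on the support of the integrand for small $\lambda$. As $\lambda\to0$, the integral tends to $Z_h(0,t_1)\iint\rho^{10}Z_h^2\ne0$. This proves the claim. Since $I$ is odd, we can fix $h\in X$ with $|h|\le1$ and $I(h)>0$.

*Step 2: the variation.* Let $r=\ell^{15}$. Define $v$ by (3.3) with $m=5$, replacing $x_3/\ell$ by $(t-T/2)/\ell^2$. Then $\bar u+v$ is feasible, $v\to0$ in $L^2$, and $\iint\varphi v=O(r^7)$.

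Put $V=E*v$. The moment argument of section 3 gives $|V|\le Cr^2(r^5+\ell^{30})\le Cr^4$ on the lateral boundary and at $t=T$. By the maximum principle, $|z_v-V|\le Cr^4$.

For $|x|\le2$ we have
$$\int_0^TE\,dt\le C\log(3/|x|),\qquad\int_0^T|\nabla E|\,dt\le C/|x|.$$
Hence $|y|\le E*|v|\le Cr^2\min\{\log(1/r),1/\rho\}$, and $|y-z_v|\le C\sup|y|^3\le Cr^4$. In particular, $\|y(T)\|_2^2=O(r^8)$.

Let $Z_\ell=\frac\pi3r^2Z_h(x/\ell,(t-T/2)/\ell^2)$. As in Step 3 of the proof of Theorem 3.1, the two kernel bounds give
$$|Z_\ell|\le Cr^2/\rho,\qquad|y-Z_\ell|\le Cr^3/\rho^2.$$
Since $|\varphi|\le C\rho^5$ and $Z_\ell$ is radial,
$$\iint b\varphi y^3=\iint\varphi^2Z_\ell^3+O(r^7)=(c\,I(h)+o(1))\,r^6\ell^{14}+O(r^7)$$
for some $c>0$, by dominated convergence. Finally, $r^7=o(r^6\ell^{14})$, so (5.1) is negative for small $\ell$. ∎

## 6. Final remarks

The dimension enters through the set $S$. If $n=3$ and $S$ is empty, Theorem 4.1 remains true with $\sigma=1$. Only the first paragraph of the proof of Lemma 4.3 is then needed. Lemma 4.4 is unchanged, because a solution of $\mathcal Aw=0$ in a domain that vanishes on an open subset vanishes identically [12]. Lemma 4.5 holds with $v_k'=v_k$, by (2.4). The difference between the dimensions is that (2.9) makes $S$ finite in the plane, whereas in space $S$ may still contain a curve.

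The discontinuous source $e$ in Theorem 3.1 is not essential. With $y_0=(-\Delta)^{-1}\bar u\in C^1(\bar\Omega)$, a shift of the state gives an equivalent problem with $f(x,y)=b(x)(y-y_0(x))^q$ and target $y_d+y_0$. Our proof does use the dependence of $f$ on $x$, and we do not know a counterexample with $f=f(y)$.

In Example 4.7 the unobserved set has infinitely many components, and the target lies in every $L^p$ with $p<\infty$ but is unbounded. We have not settled whether (2.9) can be removed when both $\partial\omega$ and the data are smooth.

## REFERENCES

[1] K. Beauchard and F. Marbach, *Quadratic obstructions to small-time local controllability for scalar-input systems*, J. Differential Equations, 264 (2018), pp. 3704–3774.

[2] L. Caffarelli and A. Friedman, *Partial regularity of the zero-set of solutions of linear and superlinear elliptic equations*, J. Differential Equations, 60 (1985), pp. 420–433.

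[3] E. Casas, *Second order analysis for bang-bang control problems of PDEs*, SIAM J. Control Optim., 50 (2012), pp. 2355–2372.

[4] E. Casas, A. Domínguez Corella, and N. Jork, *New assumptions for stability analysis in elliptic optimal control problems*, SIAM J. Control Optim., 61 (2023), pp. 1394–1414.

[5] E. Casas and M. Mateos, *Critical cones for sufficient second order conditions in PDE constrained optimization*, SIAM J. Optim., 30 (2020), pp. 585–603.

[6] E. Casas and F. Tröltzsch, *Second-order optimality conditions for weak and strong local solutions of parabolic optimal control problems*, Vietnam J. Math., 44 (2016), pp. 181–202.

[7] E. Casas, D. Wachsmuth, and G. Wachsmuth, *Sufficient second-order conditions for bang-bang control problems*, SIAM J. Control Optim., 55 (2017), pp. 3066–3090.

[8] C. Christof and G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim., 28 (2018), pp. 2097–2130.

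[9] J. Dunn, *Second-order optimality conditions in sets of $L^\infty$ functions with range in a polyhedron*, SIAM J. Control Optim., 33 (1995), pp. 1603–1635.

[10] F. Fuica and N. Jork, *On quantitative sufficient second-order optimality conditions for elliptic optimal control problems*, preprint, arXiv:2608.14525, 2026.

[11] P. Hartman and A. Wintner, *On the local behavior of solutions of non-parabolic partial differential equations*, Amer. J. Math., 75 (1953), pp. 449–476.

[12] D. Jerison and C. Kenig, *Unique continuation and absence of positive eigenvalues for Schrödinger operators*, Ann. of Math., 121 (1985), pp. 463–494.

[13] Ch. Pommerenke, *Boundary Behaviour of Conformal Maps*, Springer-Verlag, Berlin, 1992.

[14] N. T. Qui and D. Wachsmuth, *Stability for bang-bang control problems of partial differential equations*, Optimization, 67 (2018), pp. 2157–2177.
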